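# Sharp asymptotics of the controller order for robust stabilization of fractional-order integrator chains with a nonlinear uncertain parameter

Claude

*Autonomous unpublished manuscript*

**Abstract: LMI methods for fractional-order systems with nonlinear uncertain parameters leave the order of the dynamic output feedback controller to the designer. This paper determines how low that order can be for the scalar model with $n$ pseudo-states and position output, when the controller is linear, time-invariant and of the same fractional order $\alpha$. Fix $0<\alpha<1$, and let the nonlinear parameter range over $[-\rho,\rho]$ with fixed $0<\rho<1$. The worst case is a chain of integrators, and its least controller order is $n-(C_{\alpha,\rho}+o(1))\,n^{(2-2\alpha)/(2-\alpha)}$ as $n\to\infty$. The constant is given explicitly through the norm of a finite Hankel transform. Both the lower bound and a matching construction are proved. Without the nonlinear parameter, the least order is asymptotically at most a fraction of $n$ which is smaller than one and at most $3\pi\alpha/4$.**

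**Keywords: Fractional-order system, nonlinear uncertain parameters, dynamic output feedback, minimal controller order, potential theory.**

## 1. Introduction

When the leading coefficient of a differential equation is uncertain, the uncertainty enters the state equations nonlinearly. This model was studied for integer-order systems in (Xu and Darouach, 1998) and for fractional-order systems under static feedback in (Xing and Lu, 2009). In (Badri et al., 2019), LMI conditions were proposed for stabilizing it by dynamic output feedback of a predetermined order, with the aim of taking that order small. Related fixed-order designs appear in (Badri and Sojoodi, 2017, 2020). These works do not say which orders are achievable.

For the scalar model with $n$ pseudo-states and position output, a classical high-gain controller of order $n-1$ always works, and for $1\le\alpha<2$ this cannot be improved. For $0<\alpha<1$ the stability region is larger than a half-plane, so a saving is possible. The problem then concerns polynomials with a gap in their coefficients and no zeros in a sector. The classical counting argument for such polynomials (see Hayman, 1972, and the related results of Kozma and Oravecz, 2006) gives a lower bound of only about $\alpha n/(4-\alpha)$.

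Stabilization under an uncertain gain was solved by conformal mapping and interpolation in (Tannenbaum, 1980), with no restriction on the order. The order of stable compensators was studied in (Smith and Sondergeld, 1986), and function-theoretic obstructions to simultaneous stabilization are surveyed in (Eremenko, 2012). We know of no earlier result that determines even the leading term of the least order considered here.

This paper determines the first two terms, with the sharp constant. It also shows that the nonlinear parameter is what makes the order large. Bounded uncertainty in the other coefficients costs no controller states. In contrast, any fixed uncertainty in the leading coefficient, however small, forces the order to be $n-o(n)$.

The proofs use Tannenbaum's conformal mapping idea and the interpolation theorem of (Sarason, 1967). They also use the known link between corona problems and angles between invariant subspaces (see Vasyunin, 1994), and the standard idea of discretizing a logarithmic potential (see Saff and Totik, 1997). The new ingredients are a test function which counts controller poles and zeros, and a construction which attains the resulting bound.

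Section 2 formulates the problem and collects the lemmas. Section 3 contains the theorems, Section 4 gives examples, and Section 5 concludes.

**Notations**: $\mathbb C_+$ is the open right half-plane, and $H^2$, $H^\infty$ are its Hardy spaces. Powers are principal branches, $F^+=\max(F,0)$, and $\operatorname{Var}$ is total variation. We put

$$\theta=\frac{\alpha\pi}{2},\quad \beta=\frac1\alpha,\quad \gamma=\frac1{2-\alpha},\quad \tau=\frac{\gamma}{\beta}=\frac{\alpha}{2-\alpha},\quad S=\{0\}\cup\{\lambda:|\arg\lambda|\le\theta\}.$$

For $0<\alpha<1$ one has $1/2<\gamma<1<\beta$. Constants in $O(\cdot)$ never depend on $n$.

## 2. Preliminaries and problem formulation

Let $D^\alpha$ be the Caputo derivative. The scalar case of the model in (Badri et al., 2019), with position output, is

$$(1+\Delta_n)D^{n\alpha}q+b_{n-1}D^{(n-1)\alpha}q+\dots+b_0q=u,\qquad y=q. \tag{1}$$

Here $b=(b_0,\dots,b_{n-1})^T$ lies in a known compact set $\mathcal B$. As in that paper, (1) is understood in the pseudo-state form

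$$D^\alpha x=(I+\Delta_I)[(A+\Delta_A)x+Bu],\qquad y=Cx, \tag{2}$$

where $A$ is the upper shift matrix, $B=e_n$, $C=e_1^T$, $\Delta_A=-e_nb^T$ and $\Delta_I=\delta e_ne_n^T$. The nonlinear uncertain parameter is $\delta=-\Delta_n/(1+\Delta_n)$. It ranges over $[-\rho,\rho]$, where $0\le\rho<1$. The controller is

$$D^\alpha x_C=A_Cx_C+B_Cy,\qquad u=C_Cx_C+D_Cy,\qquad x_C\in\mathbb R^k. \tag{3}$$

**Lemma 1** (Matignon, 1996; Sabatier et al., 2010): For $0<\alpha<2$, the system $D^\alpha x=A_{Cl}x$ is asymptotically stable if and only if $A_{Cl}$ has no eigenvalue in $S$.

Write $d(\lambda)=\det(\lambda I-A_C)$ and $C_C(\lambda I-A_C)^{-1}B_C+D_C=-c(\lambda)/d(\lambda)$. Every real pair with $d$ monic of degree $k$ and $\deg c\le k$ arises in this way. The closed-loop characteristic polynomial is

$$d(\lambda)\Big(\lambda^n+(1+\delta)\sum_i b_i\lambda^i\Big)+(1+\delta)c(\lambda). \tag{4}$$

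Let $N(n,\rho)$ be the least $k$ for which such a pair satisfies

$$\lambda^nd(\lambda)+(1+\delta)c(\lambda)\ne0\qquad(\lambda\in S,\ |\delta|\le\rho). \tag{5}$$

For $\rho>0$, set

$$h=\operatorname{artanh}\rho,\qquad t=\tanh(h/4),\qquad J=[-e^{h},-e^{-h}].$$

A real rational function is called *$n$-admissible* if it has a pole of order at least $n$ at $0$, has a zero of order at least $n$ at $\infty$, and takes no value in $J$ on $S$. This property is invariant under dilations $\lambda\mapsto s\lambda$ with $s>0$.

**Lemma 2**: Let $0<\alpha<2$.

(a) $N(n,\rho)\le n-1$.

(b) For every compact $\mathcal B$, some controller of order $N(n,\rho)$ robustly stabilizes (2). If $0\in\mathcal B$, no controller of lower order does.

(c) If $\rho>0$, then $n+N(n,\rho)$ is the least degree of an $n$-admissible function.

**Proof**: (a) For large $K$, the polynomial $\lambda^n+(1+\delta)K(\lambda+1)^{n-1}$ has $n-1$ roots near $-1$ and one large negative root. Multiply its first term by $(1+\varepsilon\lambda)^{n-1}$. For small $\varepsilon>0$ this moves those roots slightly and adds $n-1$ roots with $\varepsilon\lambda$ near $-1$. Both statements are uniform in $\delta$.

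(b) Necessity is the case $b=0$. For sufficiency, replace a pair satisfying (5) by $s^{n+k}c(\lambda/s)$ and $s^kd(\lambda/s)$. Evaluate (4) at $s\lambda$ and divide by $s^{n+k}$. As $s\to\infty$, the resulting monic polynomial tends to the one in (5), uniformly in $b$ and $\delta$. The roots of the limit family form a compact set disjoint from $S$.

(c) If (5) holds, then $c(0)\neq0$, and $L=\sqrt{1-\rho^2}\,c/(\lambda^nd)$ is admissible of degree at most $n+k$. Conversely, given an admissible $L$, write $\lambda^nL/\sqrt{1-\rho^2}=c/d$ in lowest terms with $d$ monic. This fraction is proper, $\deg d=\deg L-n$, and $c$ is coprime to $\lambda^nd$. Hence (5) holds. ■

We will use the function

$$\Psi(z)=\frac{(t-z)(1-tz)}{(t+z)(1+tz)}=\frac{(z+z^{-1})-(t+t^{-1})}{(z+z^{-1})+(t+t^{-1})}. \tag{6}$$

By the second expression, $\Psi$ maps the unit disc conformally onto the complement of $J$ in the Riemann sphere. Moreover $\Psi(-t)=\infty$ and $\Psi(t)=0$.

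**Lemma 3** (Sarason, 1967): Let $\Theta$ be inner, let $g\in H^\infty$, and let $T_g$ be multiplication by $g$ on $H^2$. The least norm in $g+\Theta H^\infty$ is attained. It equals the norm of $T_g^*$ restricted to $H^2\ominus\Theta H^2$.

The Hankel transform with Bessel kernel $J_0(2\sqrt{xy})$ is unitary on $L^2(0,\infty)$. Let $\nu(a)$ be the norm of its compression to $L^2(0,a)$. Then $\nu(a)^2$ is the largest concentration eigenvalue for the disc, with parameter $2a$, in (Slepian, 1964).

The function $\nu$ is continuous and nondecreasing, with limits $0$ at $0$ and $1$ at $\infty$. It is strictly increasing, because the transform of an extremal function is entire and cannot vanish on an interval. Hence there is a unique $a_\rho>0$ with

$$\nu(a_\rho)=\frac{1-t^2}{1+t^2}=\operatorname{sech}\Big(\tfrac12\operatorname{artanh}\rho\Big). \tag{7}$$

**Lemma 4**: Let $a_0,a_\infty>0$. There is $\varphi\in H^\infty$ with

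$$\|\varphi\|_\infty\le1,\qquad \varphi+t\in e^{-a_0/w}H^\infty,\qquad \varphi-t\in e^{-a_\infty w}H^\infty \tag{8}$$

if and only if $a_0a_\infty\le a_\rho^2$.

**Proof**: Put $\Theta_1=e^{-a_0/w}$, $\Theta_2=e^{-a_\infty w}$ and $\mathcal K_j=H^2\ominus\Theta_jH^2$. Since $|\Theta_1|+|\Theta_2|$ is bounded below, the corona theorem (Carleson, 1962) gives $g_1,g_2\in H^\infty$ with $\Theta_1g_1+\Theta_2g_2=1$. Let $g=t(\Theta_1g_1-\Theta_2g_2)$. The solutions of the two inclusions in (8) form the coset $g+\Theta_1\Theta_2H^\infty$.

The space $H^2\ominus\Theta_1\Theta_2H^2$ is the closure of $\mathcal K_1+\mathcal K_2$. The operator $T_g^*$ equals $-t$ on $\mathcal K_1$ and $t$ on $\mathcal K_2$. By Lemma 3, (8) is solvable exactly when $t\|f_1-f_2\|\le\|f_1+f_2\|$ for all $f_j\in\mathcal K_j$. After expanding the squares, this reads

$$\sup\{|\langle f_1,f_2\rangle|:f_j\in\mathcal K_j,\ \|f_j\|=1\}\le\frac{1-t^2}{1+t^2}.$$

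The space $\mathcal K_2$ consists of the Laplace transforms of $L^2(0,a_\infty)$. The space $\mathcal K_1$ is the image of the Laplace transforms of $L^2(0,a_0)$ under the unitary map $f(w)\mapsto f(1/w)/w$. That map corresponds to the Hankel transform, because

$$\int_0^\infty e^{-wx}J_0(2\sqrt{xy})\,dx=e^{-y/w}/w.$$

The supremum is therefore the operator norm of this kernel on $(0,a_0)\times(0,a_\infty)$. By dilation it equals $\nu(\sqrt{a_0a_\infty})$. ■

Now let $0<\alpha<1$, and consider the Schwarz–Christoffel map

$$\Phi(\zeta)=\zeta^{\alpha-2}(\zeta^2-1),\qquad \frac{d\Phi}{d\zeta}=\alpha\zeta^{\alpha-3}(\zeta^2+1/\tau).$$

For $y>0$ we have $\Phi(\pm iy)=re^{\pm i\theta}$, where

$$r=y^{\alpha-1}\Big(y+\frac1y\Big),\qquad \frac{dr}{r}=\frac{\tau y^2-1}{\gamma\,y(1+y^2)}\,dy. \tag{9}$$

Let $r_*>1$ be the minimum of $r$. Then $\Phi$ maps $\mathbb C_+$ conformally onto $\Omega=\mathbb C\setminus\{re^{\pm i\theta}:r\ge r_*\}$. Denote its inverse by $\zeta(\lambda)$, so that $\zeta(0)=1$. For $r>r_*$, the first equation in (9) has two solutions $y_1<\tau^{-1/2}<y_2$.

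The functions $v$ used below are continuous, symmetric in the real axis and harmonic off $\partial S$. We write $\mu[v](r)\,dr/r$ for the distributional Laplacian of $v$ on each ray of $\partial S$. Thus $\mu[v]/r$ is the sum of the two normal derivatives pointing away from the ray.

**Lemma 5**: Let $0<\alpha<1$.

(a) As $\lambda\to\infty$ in the interior of $S$, $\zeta(\lambda)=\lambda^\beta(1+o(1))$. This is uniform for $\alpha$ in compact subsets of $(0,1)$.

(b) There is a symmetric function $E$, continuous on the sphere and harmonic off $\partial S$, with $E(0)=1-\tau$ and $E(\infty)=0$. On $\partial S$ it is nonnegative, and it vanishes there for $r\ge r_*$. Moreover

$$0\le G(r):=\mu[E](r)+\gamma r^\gamma\le\gamma r^\beta,\qquad \mu[E](r)=O\big(\min(r^\gamma,r^{-\gamma})\big). \tag{10}$$

(c) Let $\xi$ be distributed according to the harmonic measure of $\Omega$ at $0$, and let $p$ be the density of $\log|\xi|$. For $x>\log r_*$,

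$$p(x)\ge\frac{2\gamma}{\pi}e^{-\gamma x},\qquad\int_x^\infty p=O(e^{-\gamma x}).$$

**Proof**: (a) Along a semicircle $|\zeta|=\text{const}$ in $\mathbb C_+$, the angular derivative of $\arg\Phi$ is

$$\alpha-2+2\operatorname{Re}\frac1{1-\zeta^{-2}}.$$

For $|\zeta|<1$ it is less than $\alpha-1<0$, and the argument decreases from $-\theta$ to $\theta-2\pi$. For $|\zeta|\ge\tau^{-1/2}$ it exceeds $\alpha-2+2/(1+\tau)=0$, and the argument increases from $-\theta$ to $\theta$. Thus, for $\zeta\in\mathbb C_+$,

$$|\zeta|<1\ \Rightarrow\ \Phi(\zeta)\notin S,\qquad |\zeta|\ge\tau^{-1/2}\ \Rightarrow\ \Phi(\zeta)\in\operatorname{int}S. \tag{11}$$

As $\lambda\to\infty$, it follows that $\zeta\to\infty$ inside $S$ and $\zeta\to0$ outside $S$. In these two cases, respectively,

$$\lambda^\beta=\zeta(1-\zeta^{-2})^\beta,\qquad(-\lambda)^\gamma=\zeta^{-1}(1-\zeta^2)^\gamma. \tag{12}$$

This proves (a).

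(b) Let $Y_1=\operatorname{Re}(-\lambda)^\gamma$ off $S$ and $Y_2=\operatorname{Re}\lambda^\beta$ on $S$, each extended by zero. Both are continuous, with $\mu[Y_1]=\gamma r^\gamma$ and $\mu[Y_2]=\beta r^\beta$. Define

$$E=\operatorname{Re}(\zeta^{-1}-\tau\zeta)-Y_1+\tau Y_2.$$

The first term tends to zero at the slits. We have $E(0)=1-\tau$, and (12) gives $E(\infty)=0$. On the part of $\partial S$ lying in $\Omega$, (11) gives $E=(|\zeta|^{-2}-\tau)\operatorname{Re}\zeta\ge0$.

For $r<r_*$ we have $G=\tau\beta r^\beta=\gamma r^\beta$. In the $\zeta$-plane, the inward normal derivative of $\operatorname{Re}(\zeta^{-1}-\tau\zeta)$ at $iy$ is $y^{-2}-\tau$. So (9) gives

$$G(r)=\gamma\big[r^\beta+(y_1+y_1^{-1})-(y_2+y_2^{-1})\big]\qquad(r>r_*).$$

Since $y_j+y_j^{-1}=ry_j^{1-\alpha}$ and $y_1<y_2\le r^\beta$, we get $y_1+y_1^{-1}\le y_2+y_2^{-1}\le r^\beta$. This proves the bounds on $G$. For large $r$, (12) gives $\mu[E]=O(y_1+y_2^{-1})=O(r^{-\gamma})$.

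(c) The harmonic measure is the image of $dy/(\pi(1+y^2))$ under $y\mapsto\Phi(iy)$. By (9), the branches $\pm y_1$ alone contribute $2\gamma y_1/(\pi(1-\tau y_1^2))$ to $p$, and $y_1\ge r^{-\gamma}$. The tail is at most $(2/\pi)(y_1+y_2^{-1})$. ■

## 3. Main results

By Lemma 2, $N(n,\rho)$ is the worst-case least controller order for (2). It is the exact least order whenever the uncertainty set contains the chain of integrators $b=0$. The first theorem treats $\rho>0$, and the second compares this with $\rho=0$.

**Theorem 1**: Fix $0<\alpha<1$ and $0<\rho<1$, and define $a_\rho$ by (7). As $n\to\infty$,

$$N(n,\rho)=n-\big(C_{\alpha,\rho}+o(1)\big)\,n^{\frac{2-2\alpha}{2-\alpha}},\qquad C_{\alpha,\rho}=\frac4\pi\Big(\frac{a_\rho}{2}\Big)^{\frac{\alpha}{2-\alpha}}. \tag{13}$$

**Proof**: The exponent of $n$ in (13) is $1-\tau$. Steps 1–3 prove the lower bound on $N$, and Steps 4–5 give the construction.

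*Step 1: boundary estimates.* Fix $a>a_\rho$. Along any sequence $n\to\infty$, let $L_n$ be $n$-admissible of degree $n+k$, where $k=N(n,\rho)<n$. It suffices to prove the lower bound along a subsequence. Put

$$F(r)=\log|L_n(re^{i\theta})|,\qquad F_*(r)=-F(1/r).$$

We claim that, after dilating each $L_n$ and passing to a subsequence, there is a fixed $r_1\in(0,1)$ such that

$$\int_0^1|F|\,d(r^\beta)=O(1),\qquad\int_0^{r_1}F^+\,d(r^\beta)\le\frac{\pi a}{2}, \tag{14}$$

and such that the same holds for $F_*$.

The function $\varphi_n(w)=\Psi^{-1}(L_n(w^\alpha))$ maps $\mathbb C_+$ into the unit disc and is continuous up to the boundary. On the positive axis it is real and runs from $-t$ to $t$. After a dilation we may assume $\varphi_n(1)=0$. The functions

$$U_n=-\log\Big|\frac{t+\varphi_n}{1+t\varphi_n}\Big|,\qquad V_n=-\log\Big|\frac{t-\varphi_n}{1-t\varphi_n}\Big|$$

are nonnegative and equal $\log(1/t)$ at $w=1$. They dominate the Poisson integrals of their boundary values. By (6), uniformly in $w$,

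$$\log|L_n(w^\alpha)|=U_n(w)-V_n(w)+O(1). \tag{15}$$

The measures $U_n(iy)\,dy/(\pi(1+y^2))$ and $V_n(iy)\,dy/(\pi(1+y^2))$ have mass at most $\log(1/t)$. Pass to a subsequence along which both converge weakly on $\mathbb R\cup\{\infty\}$ and $\varphi_n\to\varphi$ locally uniformly. Let $a_0$ be the atom at $0$ of the first limit, and $a_\infty$ the atom at $\infty$ of the second.

The kernel $(1+y^2)\operatorname{Re}w/|w-iy|^2$ is continuous on the extended line. It equals $\operatorname{Re}(1/w)$ at $y=0$ and $\operatorname{Re}w$ at $y=\infty$. The Poisson inequalities therefore give in the limit

$$|\varphi+t|\le2|e^{-a_0/w}|,\qquad|\varphi-t|\le2|e^{-a_\infty w}|.$$

By Lemma 4, $a_0a_\infty\le a_\rho^2<a^2$. This is trivially true if one of the atoms vanishes.

A further fixed dilation $w\mapsto sw$ keeps the masses bounded and changes the atoms to $a_0/s$ and $sa_\infty$. So we may assume that both atoms are less than $a$. Now use (15) with $y=r^\beta$. The bounded masses give the first estimate in (14). Weak convergence on a small closed interval around $0$, and evenness in $y$, give the second for large $n$. The substitution $y\mapsto1/y$ gives the estimates for $F_*$.

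*Step 2: the test function.* Let $\chi$ be smooth, odd and nonincreasing, with $\chi(x)=-\operatorname{sign}x$ outside a small interval around $0$. Let $\psi_0$ be the bounded function which is harmonic off $\partial S$ and equals $\chi(\log r)$ on $\partial S$.

Apply Schwarz reflection near $0$. Outside $S$, the function $1-\psi_0$ is the real part of an odd real power series in $(-\lambda)^\gamma$. Inside $S$, it is the real part of such a series in $\lambda^\beta$. Let $\omega$ be the first coefficient of the outer series. Then

$$\mu[\psi_0](r)=-\omega\gamma r^\gamma+O(r^{3\gamma}+r^\beta)\qquad(r\le1).$$

By the Poisson formula,

$$\omega=\frac2\pi\int_0^\infty\big(1-\chi(\gamma^{-1}\log y)\big)\frac{dy}{y^2}.$$

This tends to $4/\pi$ as the interval shrinks. Fix $\chi$, put $\varepsilon=(a/(2n))^\alpha$, and define

$$\psi(\lambda)=\psi_0(\lambda)-\omega\varepsilon^\gamma\Big[E\Big(\frac\lambda\varepsilon\Big)-E\Big(\frac1{\varepsilon\lambda}\Big)\Big].$$

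Then $\psi(1/\lambda)=-\psi(\lambda)$ and $\psi(0)=1-\omega(1-\tau)\varepsilon^\gamma$.

For large $n$, the correction on $\partial S$ only lowers $\psi_0$ slightly where $\psi_0=1$, and raises it slightly where $\psi_0=-1$. By the maximum principle, $|\psi|\le1$ everywhere. By (10),

$$-\mu[\psi](r)=\omega\varepsilon^\gamma G(r/\varepsilon)+O\big(r^{3\gamma}+r^\beta+\varepsilon^{2\gamma}r^\gamma\big)\qquad(r\le1). \tag{16}$$

*Step 3: counting poles and zeros.* The Laplacian of $\psi$ is a finite measure of total mass zero, with $\mu[\psi]=O(\min(r^\gamma,r^{-\gamma}))$. By Liouville's theorem,

$$\psi(\lambda)=\psi(\infty)+\frac1{2\pi}\int\log|\lambda-\xi|\,d(\nabla^2\psi)(\xi).$$

Sum this identity over the poles and zeros of $L_n$ on the sphere, with multiplicities. This gives

$$\sum_{\rm poles}\psi-\sum_{\rm zeros}\psi=\mathcal I(F)+\mathcal I(F_*),\qquad \mathcal I(F)=-\frac1\pi\int_0^1F\,\mu[\psi]\,\frac{dr}{r}.$$

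There are $n$ poles at $0$, $n$ zeros at $\infty$, and $2k$ further poles and zeros. Since $|\psi|\le1$,

$$2n\psi(0)-2k\le\mathcal I(F)+\mathcal I(F_*). \tag{17}$$

By (10) and (14), the contribution to $\mathcal I(F)$ of the main term of (16) on $(0,r_1)$ is at most

$$\frac{\omega\tau\varepsilon^{\gamma-\beta}}{\pi}\int_0^{r_1}F^+\,d(r^\beta)\le\frac{\omega\tau a}{2}\,\varepsilon^{\gamma-\beta}=\omega\tau n\varepsilon^\gamma.$$

On $(r_1,1)$ the main term is bounded, so it contributes $O(1)$.

The error term of (16) is $O((1+\varepsilon^{3\gamma-\beta})r^\beta)$ on $(\varepsilon,1)$, and $O(r^\beta+\varepsilon^{2\gamma}r^\gamma)$ on $(0,\varepsilon)$. Estimate (14) handles everything except the last summand.

For that summand, let $m_1,m_2$ be the probability measures on $(0,\varepsilon)$ proportional to $d(r^\gamma)$ and $d(r^\beta)$. Uniformly in $z\in\mathbb C$,

$$\iint\Big|\log\frac{|re^{i\theta}-z|}{|se^{i\theta}-z|}\Big|\,dm_1(r)\,dm_2(s)=O(1).$$

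To see this, scale to $\varepsilon=1$. For $|z|>2$ the integrand is bounded. For $|z|\le2$ use Hölder's inequality, since both densities lie in $L^2$.

The function $L_n$ has fewer than $4n$ finite zeros and poles. Hence $\int|F|\,dm_1\le\int|F|\,dm_2+O(n)$, and this is $O(n)$ by (14). The error term therefore contributes $O(1+n\varepsilon^{3\gamma})=o(n\varepsilon^\gamma)$ in total.

The same bounds hold for $F_*$, so (17) gives

$$n-k\le\big(\omega(1-\tau)+\omega\tau+o(1)\big)n\varepsilon^\gamma=(\omega+o(1))(a/2)^\tau n^{1-\tau}.$$

Letting $\omega\to4/\pi$ and $a\downarrow a_\rho$ proves the lower bound on $N$.

*Step 4: rational functions of the required degree.* Now fix $0<a<a_\rho$, and put $W(\lambda)=\exp(a\lambda^{-\beta}-a\lambda^\beta)$. We construct real rational functions $R_n$ with a pole of order $n$ at $0$, a zero of order $n$ at $\infty$, and the following properties.

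(i) $R_n\to W$ uniformly on compact subsets of $S\setminus\{0\}$.

(ii) For large $n$ and $\lambda\in S$, we have $|R_n|\ge e^{-3a}$ if $|\lambda|\le1$, and $|R_n|\le e^{3a}$ if $|\lambda|\ge1$.

(iii) $\deg R_n\le2n-(4/\pi+o(1))(a/2)^\tau n^{1-\tau}$.

Put $\eta=(\log n)^{-2}$ and apply Lemma 5 with $\tilde\alpha=\alpha+\eta$ in place of $\alpha$. The corresponding objects carry a tilde. Define

$$\varepsilon=e^{-\ell}=\Big(\frac a{2n}\Big)^{\tilde\alpha},\qquad Z=\frac{\tilde\zeta+1}{\tilde\zeta-1},\qquad W_n(\lambda)=\Big(\frac{Z(\lambda/\varepsilon)}{Z(1/(\varepsilon\lambda))}\Big)^n.$$

We have $|Z|>1$. By Lemma 5(a), $\log Z(\lambda)=2\lambda^{-\tilde\beta}(1+o(1))$ as $\lambda\to\infty$ in $S$, uniformly in $n$. Hence $W_n$ satisfies (i), and it satisfies (ii) with $2a$ in place of $3a$.

The function $\log|Z|$ is the Green function of $\tilde\Omega$ with pole at $0$. It therefore equals the mean of $\log|1-\xi/\lambda|$ with respect to harmonic measure at $0$. For $\lambda=e^z$ and $\xi=e^{x+i\tilde\theta}$,

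$$(1-\xi/\lambda)(1-\bar\xi/\lambda)=2e^{x-z}\big(\cosh(z-x)-\cos\tilde\theta\big).$$

Put $\kappa(z)=\log(\cosh z-\cos\tilde\theta)$ and

$$Q(x)=\frac n2\int_{-\infty}^x\big[\tilde p(\ell+s)-\tilde p(\ell-s)\big]\,ds.$$

For $|\operatorname{Im}z|\le\theta$ we obtain

$$\log W_n(e^z)=-nz+\int\kappa(z-x)\,dQ(x). \tag{18}$$

By Lemma 5(c), $Q(x)=O(ne^{-|x|/2})$ for $|x|>\ell$. The same lemma gives

$$\begin{aligned}\operatorname{Var}Q&=n-n\int\min\big(\tilde p(\ell+x),\tilde p(\ell-x)\big)\,dx\\&\le n-\frac{2\tilde\gamma}{\pi}\,n\varepsilon^{\tilde\gamma}\int_{|x|<\ell-\log\tilde r_*}e^{-\tilde\gamma|x|}\,dx\\&=n-\Big(\frac4\pi+o(1)\Big)\Big(\frac a2\Big)^\tau n^{1-\tau}.\end{aligned} \tag{19}$$

The last equality uses $\eta\log n\to0$.

We next replace $Q$ by an integer-valued step function. By Banach's indicatrix formula, the number of points at which $Q+s$ is an integer has mean $\operatorname{Var}Q$ over $s\in[0,1)$. Choose $s$ for which this number is at most $\operatorname{Var}Q$. Apart from its values at those points, $\lfloor Q+s\rfloor$ is a step function with at most $\operatorname{Var}Q$ unit jumps.

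Choose $X\in[4\log n,5\log n]$ to be a multiple of $\eta^3$, and divide $[-X,X]$ into cells of length $\eta^3$. On each cell, add to $\lfloor Q+s\rfloor$, or subtract from it, the indicator of one subinterval, so that its mean over the cell equals that of $Q$. Extend the result by zero outside $[-X,X]$ and call it $Q_1$. Then

$$\operatorname{Var}Q_1\le\operatorname{Var}Q+O(\log^7n),\qquad\sup_x\Big|\int_{-\infty}^x(Q-Q_1)\Big|=O(\eta^3). \tag{20}$$

Let $Q_1$ have jumps $d_j$ at the points $x_j$, so that $\sum d_j=0$. Replacing $Q$ by $Q_1$ in (18) defines

$$R_n(\lambda)=\lambda^{-n}\prod_j\Big(\frac{\lambda e^{-x_j}+e^{x_j}/\lambda}{2}-\cos\tilde\theta\Big)^{d_j}.$$

This function has the required orders at $0$ and $\infty$. Its degree is $n+\operatorname{Var}Q_1$, so (19) and (20) give (iii).

For $|\operatorname{Im}z|\le\theta$,

$$\operatorname{Re}(\cosh z-\cos\tilde\theta)\ge(\cos\theta-\cos\tilde\theta)\cosh\operatorname{Re}z.$$

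Consequently $\kappa''(z)=O(\eta^{-2}/\cosh\operatorname{Re}z)$, while $\kappa'\to\pm1$ at the ends of the strip. Two integrations by parts and (20) give

$$\log(W_n/R_n)=\int\kappa(z-x)\,d(Q-Q_1)(x)=O(\eta),$$

uniformly on $S\setminus\{0\}$. This proves (i) and (ii).

*Step 5: a correction of fixed degree.* Take $\varphi$ from Lemma 4 with $a_0=a_\infty=a_\rho$. After averaging it with $\overline{\varphi(\bar w)}$, we may assume that it is real on the positive axis. It is nonconstant, so $|\varphi|<1$ in $\mathbb C_+$. Define

$$j(w)=w+\Big(\frac{a_\rho}{a}-1\Big)\frac{w}{\sqrt{1+w}},\qquad m(w)=j\Big(\frac1{j(1/w)}\Big).$$

Both functions map $\{\operatorname{Re}w\ge0,\ w\ne0\}$ continuously into $\mathbb C_+$. For small $w$ we have $1/j(w)=a/(a_\rho w)+O(1)$. For large $w$, the difference $\operatorname{Re}j(w)-\operatorname{Re}w$ is at least a positive multiple of $|w|^{1/2}$. It follows that, in the closed half-plane,

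$$\begin{aligned}&a_\rho\operatorname{Re}m(w)-a\operatorname{Re}w\to+\infty&&(w\to\infty),\\&a_\rho\operatorname{Re}\frac1{m(w)}-a\operatorname{Re}\frac1w\to+\infty&&(w\to0).\end{aligned} \tag{21}$$

Put $\phi(\lambda)=\varphi(m(\lambda^\beta))$ and

$$f_1=(t-\phi)(1-t\phi)\,e^{a\lambda^\beta},\qquad f_2=(t+\phi)(1+t\phi)\,e^{a\lambda^{-\beta}}.$$

By (8) and (21), these functions extend continuously to $S\cup\{\infty\}$, with

$$f_1(\infty)=f_2(0)=0,\qquad f_1(0)=f_2(\infty)=2t(1+t^2).$$

They are holomorphic in the interior and have no common zero. Also $(f_1/f_2)W=\Psi(\phi)$, which omits $J$ on $S\setminus\{0\}$.

The variable $(\lambda-1)/(\lambda+1)$ maps $S\cup\{\infty\}$ onto a closed Jordan domain. By Mergelyan's theorem and symmetry, $f_1$ and $f_2$ are uniform limits of real polynomials in this variable. Hence $f_1/f_2$ is a uniform limit, in the chordal metric, of real rational functions $M$.

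Choose $r_2\in(0,1)$ so that $|f_1/f_2|>2e^{h+3a}$ for $|\lambda|\le r_2$, and $|f_1/f_2|<\frac12e^{-h-3a}$ for $|\lambda|\ge1/r_2$. A sufficiently close approximation $M$ then has the following properties on $S$:

- $|M|>e^{h+3a}$ for $|\lambda|\le r_2$;
- $|M|<e^{-h-3a}$ for $|\lambda|\ge1/r_2$;
- on $r_2\le|\lambda|\le1/r_2$, the range of $MW$ is a compact subset of the sphere disjoint from $J$.

This $M$ does not depend on $n$. By (i) and (ii), $MR_n$ omits $J$ on $S$ for large $n$. Since $M(0)\neq0$ and $M(\infty)\ne\infty$, the function $MR_n$ is $n$-admissible. Lemma 2(c) and (iii) give

$$N(n,\rho)\le n-(4/\pi+o(1))(a/2)^\tau n^{1-\tau}+\deg M.$$

Letting $a\uparrow a_\rho$ completes the proof. ■

Without the nonlinear parameter, the leading term itself changes. The lower bound in the next theorem is the classical counting argument, included for comparison.

**Theorem 2**: Let $0<\alpha<1$. For all $n\ge1$ and $0\le\rho<1$,

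$$N(n,\rho)\ge\frac{\alpha n-2}{4-\alpha}.$$

Moreover, put $s=\sin(\alpha\pi/4)$. For every $v\in(\sqrt2\,s,1)$,

$$\limsup_{n\to\infty}\frac{N(n,0)}{n}\le\frac K{1+K}<1,\qquad K=\frac{2\operatorname{artanh}v}{\log(v^2/s^2-1)}. \tag{22}$$

In particular, this upper limit is at most $3\pi\alpha/4$.

**Proof**: Suppose that $f=\lambda^nd+c$ has no zero in $S$. By the argument principle and symmetry, $\arg f(re^{i\theta})$ runs from $0$ to $(n+k)\theta$ as $r$ goes from $0$ to $\infty$. The nonzero real polynomial $\operatorname{Im}f(re^{i\theta})$ has at most $2k+1$ terms. By Descartes' rule it has at most $2k$ positive zeros. Hence $(n+k)\theta\le(2k+1)\pi$, which is the lower bound.

For (22), choose $s_0\in(s,v/\sqrt2)$, and put $x_0=1-2s_0^2<\cos\theta$ and $x_1=1-2v^2$. Let $k$ be even. Let $P$ be the orthogonal polynomial of degree $m\ge1$ for the weight $w(x)=(x-x_0)^k/\sqrt{1-x^2}$ on $(-1,1)$, and set

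$$f(\lambda)=\lambda^{k+m}(x-x_0)^kP(x),\qquad x=\tfrac12(\lambda+\lambda^{-1}).$$

By orthogonality, the coefficients of $\lambda^{k+1},\dots,\lambda^{k+2m-1}$ vanish. Up to a constant factor, $f=\lambda^nd+c$ with $n=k+2m$, $d$ monic of degree $k$, and $\deg c\le k$. All zeros of $f$ lie on the unit circle. They avoid $S$ if every zero of $P$ is less than $x_0$.

Suppose instead that $P(z)=0$ for some $z\ge x_0$, and put $P_1=P/(x-z)$. Orthogonality gives $\int(x-z)P_1^2w=0$, so $\int(x-x_0)P_1^2w\ge0$. Therefore

$$(x_0-x_1)^{k+1}\int_{-1}^{x_1}P_1^2\,dx\le\pi(1-x_0)^{k+1}\max_{[x_0,1]}P_1^2.$$

Apply Chebyshev's growth inequality and Nikolskii's inequality on $[-1,x_1]$. They bound the maximum on the right by $O(m^2e^{4m\operatorname{artanh}v})$ times the integral on the left. Thus

$$(v^2/s_0^2-1)^{k+1}=O\big(m^2e^{4m\operatorname{artanh}v}\big).$$

Given $K_1>K$, take $s_0$ close to $s$. The last bound then fails for all large $m$ and all $k\ge2K_1m$. This proves (22) along even $n$. Replacing $d$ by $\lambda d$ shows that $N(n,0)\le N(n+1,0)+1$, which covers odd $n$.

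Finally, if $3s<1$, take $v=3s$. Then $K\le\operatorname{artanh}v\le v/(1-v)$, so $K/(1+K)\le3s\le3\pi\alpha/4$. If $3s\ge1$, the last assertion is trivial. ■

**Remark 1**: For $1\le\alpha<2$ the answer is classical: $N(n,\rho)=n-1$. A monic real polynomial without zeros in $S$ is then Hurwitz, so all its coefficients are positive. If $k\le n-2$, the coefficient of $\lambda^{n-1}$ in (5) is zero. Lemma 2(a) gives the matching upper bound.

**Remark 2**: The synthesis LMI (18) of (Badri et al., 2019) cannot detect these limits, because it does not contain $C$. It is feasible for a given controller order exactly when it is feasible for order zero. In one direction, delete the controller rows and columns. In the other, take $T_2=T_3=0$ and let $T_1$ be a large negative multiple of the identity.

Since $(A,B)$ is controllable, that LMI is feasible for (2) when the uncertainty bounds are small enough. Yet Theorem 2 excludes static output feedback when $n>2/\alpha$. Feasibility alone therefore does not guarantee a controller of the chosen order. The pseudo-inverse of $C$ used there need not undo the change of variables.

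## 4. Numerical examples

### 4.1. Example 1 *for a finite saving*

Take $\alpha=0.65$ and $\rho=0.3$, the fractional order and uncertainty bound of the first example in (Badri et al., 2019). For $n=6$ and $b=0$, choose

$$\frac{c}{d}=\frac{6\lambda^3+1}{\lambda^3+6}.$$

With $z=\lambda^3$ and $g=1+\delta\in[0.7,1.3]$, the closed-loop polynomial is $z^3+6z^2+g(6z+1)$. Its values at $z=0,\,-1/2,\,-3$ are

$$g>0,\qquad 1.375-2g<0,\qquad 27-17g>0.$$

All three roots $z$ are therefore negative, and $|\arg\lambda|\ge\pi/3>\theta$. Hence $N(6,0.3)\le3$, whereas order five is necessary for $1\le\alpha<2$.

### 4.2. Example 2 *for the asymptotic saving*

For the same $\alpha$ and $\rho$, the right side of (7) is approximately $0.988$. A small Rayleigh–Ritz computation in the Legendre basis gives $\nu(2)\approx0.987$, so $a_\rho\approx2.0$. Theorem 1 then gives an asymptotic saving of about $1.3\,n^{14/27}$ controller states. These decimal values are illustrative and are not used in any proof.

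### 4.3. Example 3 *for the effect of the nonlinear parameter*

Let $\alpha=0.2$. Taking $v=3s$ in (22) gives $K<0.49$. For $\rho=0$ and large $n$, fewer than $n/3$ controller states therefore suffice, whatever the compact set $\mathcal B$. For any fixed $0<\rho<1$ and $0\in\mathcal B$, Theorem 1 shows that the least order is $n-\Theta(n^{8/9})$.

## 5. Conclusion

For the scalar uncertain model with position output, and fixed $0<\alpha<1$ and $0<\rho<1$, the worst-case least order of a controller of the form (3) has been determined to two asymptotic terms. No design method for such controllers can save more than $(C_{\alpha,\rho}+o(1))\,n^{(2-2\alpha)/(2-\alpha)}$ states, and this saving is attained. Without the nonlinear parameter, a fixed proportion of the states can be saved. The exact proportion for $\rho=0$, a rate for the error term in (13), and the multivariable case are not settled here.
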